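# Asymptotically sharp bounds for the total integrated information of distinctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In integrated information theory (IIT 4.0), each subset of a system's units has a mechanism integrated information $\varphi$. For $N$ conditionally independent binary units, Zaeemzadeh and Tononi proved that a mechanism of $K$ units has $\varphi\le KN$, so the sum over all mechanisms is at most $N^2 2^{N-1}$. We show that the largest possible sum is $(1+o(1))N2^{N-1}$ as $N\to\infty$. This removes a factor of $N$ and determines the leading constant. For every $N$, we also prove that the sum is at most $2N\cdot2^N$, and that the average of $\varphi$ over mechanisms of size $K$ is at most $(1+\sqrt2)KN/(N-K+1)$. The asymptotic value is attained by deterministic systems, and also by explicit stochastic systems that are complexes. It follows that the numerical bound which Zaeemzadeh and Tononi suggested might hold for all systems fails for large $N$, by an exponential factor.

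## Author summary

A single mechanism can have as much as one bit of integrated information for each of its connections. Overlapping mechanisms cannot all do this at once, and we determine how much is lost. In a large binary system, the best possible average over all mechanisms is one bit for each *unit* of the mechanism. We also describe a simple network that reaches this limit. Each of its units copies one input, with a reliability set by the overall level of activity.

## 1 Introduction

IIT describes a system in a state by a cause-effect structure, built from distinctions and the relations among them [1]. A distinction is a subset of units whose cause and effect cannot be reduced to those of its parts, and its strength is the mechanism integrated information $\varphi$ [1, 2]. These quantities can be computed only for small systems. What is possible in large systems therefore has to be settled by proof.

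The closest earlier work is that of Zaeemzadeh and Tononi [3]. Their Theorem 1 bounds the integrated cause or effect information of a mechanism $M$ over a purview $Z$ by $|M||Z|$, in parallel with a bound for whole systems in [4]. For a system $S$ of $N$ binary units, this gives

$$
\sum_{M\subseteq S}\varphi(m)\le \frac{N^2}{2}\,2^N. \tag{1}
$$

They call this Bound I. When each purview is used by only one mechanism, they obtain Bound II, which is $N(N+1)2^N/4$. Their Theorems 2 and 3 give conditions under which overlapping mechanisms cannot all be maximal, but these strict inequalities do not change the growth rate. They also define a numerical Bound III from a family of threshold systems and ask whether it holds in general.

More recently, Mayeux [5] proved that certain rings of exclusive-or gates are complexes with at least quadratically many distinctions, and deduced a lower bound on their structure integrated information $\Phi$. The upper bounds quoted there are still those of [3]. We know of no published improvement of the growth rate in Eq (1).

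Here we find the true growth rate and its constant. The upper bounds start from standard Fourier inequalities on the discrete cube [6, 7]. The sharp constant comes from a new inequality that limits how much a single purview unit can contribute to all mechanisms together. The matching construction modifies the threshold systems of [3].

### 1.1 Outline

- Section 2.1 bounds the integrated information of one mechanism by a sum over its connections.
- Section 2.2 bounds the average over the mechanisms of each order, for every $N$.
- Section 2.3 combines neighboring orders to obtain the sharp constant.
- Section 3 constructs systems that reach this constant and answers the question about Bound III.

Section 4 discusses what remains open. The proofs are in S1 Appendix.

**Table 1. Bounds for $N$ conditionally independent binary units.**

| Quantity | Upper bound from [3] | Upper bound here | Attained here |
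|---|---|---|---|
| Average $\varphi$ at order $K$ | $KN$ | $(1+\sqrt2)\dfrac{KN}{N-K+1}$ | $(1-o(1))K$, if $K/\sqrt{N\log N}\to\infty$ |
| $\sum\varphi$, every $N$ | $N^2 2^{N-1}$ | $2N\cdot 2^N$ | |
| $\sum\varphi$, $N\to\infty$ | $N^2 2^{N-1}$ | $(1+o(1))N2^{N-1}$ | $(1-o(1))N2^{N-1}$ |

## 2 Upper bounds for mechanism integrated information

We use the setting of [3]. A system $S$ has $N$ binary units and is in a current state $s$. Its transition probability matrix (TPM) is a product of single-unit TPMs. A mechanism is a nonempty set $M\subseteq S$ in the state $m=s_M$, and its order is $|M|$. Sums of $\varphi$ run over nonempty sets.

For a nonempty purview $Z\subseteq S$, the effect repertoire is

$$
\pi_e(z\mid m)=\prod_{i\in Z}\pi_e(z_i\mid m),\qquad
\pi_e(z_i\mid m)=2^{-(N-|M|)}\sum_{x:\,x_M=m}p(z_i\mid x).
$$

The same formula is used when $M$ is empty. The average of $\pi_e(z\mid m)$ over all states of $M$ is written $\pi_e(z;M)$. The cause repertoire is $\pi_c(z\mid m)=\pi_e(m\mid z)/\sum_{\tilde z}\pi_e(m\mid\tilde z)$. The maximal effect state and maximal cause state of $Z$ maximize, respectively,

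$$
\pi_e(z\mid m)\log_2\frac{\pi_e(z\mid m)}{\pi_e(z;M)}
\qquad\text{and}\qquad
\pi_c(z\mid m)\log_2\frac{\pi_e(m\mid z)}{\pi_e(m;Z)}.
$$

As in [1], a valid partition $\theta$ consists of two or more pairs $(M^{(a)},Z^{(a)})$. The sets $M^{(a)}$ are disjoint and cover $M$, and the sets $Z^{(a)}$ are disjoint and cover $Z$. Empty sets are allowed, and $M^{(a)}=M$ requires $Z^{(a)}=\varnothing$. The number of connections cut is

$$
\mathcal N(\theta)=|M||Z|-\sum_a|M^{(a)}||Z^{(a)}|\ \ge 1.
$$

Partitioned probabilities $\pi_e^\theta$ are products over the parts. With $z$ the relevant maximal state and $|\cdot|_+$ the positive part, the losses under $\theta$ are

$$
\varphi_e(m,Z,\theta)=\pi_e(z\mid m)\left|\log_2\frac{\pi_e(z\mid m)}{\pi_e^\theta(z\mid m)}\right|_+,\qquad
\varphi_c(m,Z,\theta)=\pi_c(z\mid m)\left|\log_2\frac{\pi_e(m\mid z)}{\pi_e^\theta(m\mid z)}\right|_+ .
$$

The first factor is called the selectivity. The second is at most $\mathcal N(\theta)\le N^2$ [3, Lemma 2].

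On each side, the minimum information partition (MIP) minimizes the loss divided by $\mathcal N(\theta)$. The unnormalized losses at the MIPs are $\varphi_e(m,Z)$ and $\varphi_c(m,Z)$. Their maxima over $Z$ are $\varphi_e(m)$ and $\varphi_c(m)$, and

$$
\varphi(m)=\min\{\varphi_c(m),\varphi_e(m)\}.
$$

All our theorems hold however ties are resolved.

### 2.1 Single mechanism

We write $B+j$ and $B-j$ for adding and removing a unit. For a unit $i$ and a value $b\in\{0,1\}$, define the *error probability*

$$
q_{i,b}(B)=1-\pi_e(Z_i=b\mid s_B),\qquad B\subseteq S.
$$

The changes in this quantity as $B$ grows are Fourier coefficients of a bounded function. The first lemma records standard consequences. Part (iv) is the level-1 inequality, which goes back to Talagrand [7].

**Lemma 1.** *Let $q=q_{i,b}$ and $B\subseteq S$. For distinct $j,k\notin B$, put*

$$
a_j=q(B+j)-q(B),\qquad a_{jk}=q(B+j+k)-q(B+j)-q(B+k)+q(B).
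$$

*Then:*

- *(i) $q(B+j)\le 2q(B)$;*
- *(ii) $\sum_j a_j^2+\sum_{j<k}a_{jk}^2\le 1/4$;*
- *(iii) $\sum_j a_j^2\le\frac12\min\{q(B),1-q(B)\}$;*
- *(iv) $\sum_j a_j^2\le 2q(B)^2\ln(1/q(B))$, if $q(B)>0$.*

We will often use the function

$$
\ell(t)=-\log_2(1-t).
$$

It is increasing and convex, with $\ell(0)=0$ and $\ell(1/2)=1$. Hence $\ell(ct)\le c\,\ell(t)$ for $0\le c\le1$, and $\ell(t)\le2t$ for $0\le t\le1/2$.

The next lemma compares the MIP with the partitions that detach one mechanism unit. Here and below, $0/0$ is read as $0$.

**Lemma 2.** *Let $z$ be the maximal effect state of $m$ over $Z$, and suppose $\pi_e(z\mid m)>0$. For $i\in Z$ and $j\in M$, put*

$$
q_i=q_{i,z_i},\qquad d_{ij}=|q_i(M-j)-q_i(M)|_+,\qquad \omega_i=\prod_{k\in Z-i}(1-q_k(M)).
$$

*Then $\sum_i\omega_iq_i(M)\le1$, and there are numbers $c_{ij}\ge0$ such that*

$$
\varphi_e(m,Z)\le\sum_{i\in Z}\sum_{j\in M}c_{ij},\qquad
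c_{ij}\le\min\{2\omega_id_{ij},\ \ell(q_i(M-j))\}. \tag{2}
$$

*Moreover, for every $\mathcal P\subseteq Z\times M$,*

$$
\sum_{(i,j)\in\mathcal P}c_{ij}\le2\sqrt{|M|X_{\mathcal P}}+2X_{\mathcal P},
\qquad\text{where}\quad X_{\mathcal P}=\sum_{(i,j)\in\mathcal P}\frac{d_{ij}^2}{q_i(M-j)}. \tag{3}
$$

### 2.2 Intra-order constraints

The $N-K+1$ mechanisms of order $K$ that contain a given set $B$ of $K-1$ units share the single budget in Lemma 1(iii). Combined with Eq (3), this gives a quantitative constraint at every order. No assumption on purviews or selectivities is needed.

**Theorem 1.** *Consider any system of $N$ conditionally independent binary units, in any state. For $1\le K\le N$, let $\kappa=N/(N-K+1)$. Then*

$$
\binom NK^{-1}\sum_{|M|=K}\varphi_e(m)\ \le\ K\big(\kappa+\sqrt{2\kappa}\big)\ \le\ (1+\sqrt2)\frac{KN}{N-K+1}.
$$

*Furthermore,*

$$
\sum_{M\subseteq S}\varphi(m)\le\sum_{M\subseteq S}\varphi_e(m)\le 2N\cdot2^N .
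$$

Thus the bound $KN$ can be of the right order on average only when $N-K$ is bounded. The bound on the sum is below Bound I for $N\ge5$ and below Bound II for $N\ge8$.

### 2.3 Inter-order constraints

To find the constant, we isolate the connections that carry the leading term. Put

$$
\delta=N^{-1/5},\qquad n=\lceil\ln N\rceil,\qquad \gamma=4n^2\delta .
$$

Call a pair $(M,j)$ with $j\in M$ *critical* for $(i,b)$ if

$$
q_{i,b}(M)\le\delta\quad\text{and}\quad q_{i,b}(M-j)>\gamma .
$$

In words, $M$ almost determines the next state of unit $i$, and it needs $j$ to do so.

**Lemma 3.** *For all sufficiently large $N$, every unit $i$ of every system satisfies*

$$
\sum_{b\in\{0,1\}}\ \sum_{(M,j)\text{ critical for }(i,b)}\ell\big(q_{i,b}(M-j)\big)\ \le\ \Big(\frac12+4n\gamma\Big)2^N .
$$

The constant $1/2$ is attained by a unit that copies one input, and also by the AND of two inputs that are currently ON. The proof shares the weight of each critical pair among sets of three consecutive orders, in such a way that no set receives more than one bit. The pairs that are not critical contribute only lower-order terms, which gives the main upper bound.

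**Theorem 2.** *Uniformly over all systems of $N$ conditionally independent binary units and all states,*

$$
\sum_{M\subseteq S}\varphi(m)\le\sum_{M\subseteq S}\varphi_e(m)\le\Big(\frac N2+O\big(N^{9/10}\log^{3/2}N\big)\Big)2^N .
$$

## 3 Systems that attain the bound

Write ON for $1$ and OFF for $0$, and let $|x|$ be the number of units that are ON in a state $x$. Put $w=\lceil4\sqrt{N\ln N}\,\rceil$. Choose an integer $K_0$ with $100w\le K_0\le N$ and a permutation $\sigma$ of the units. Set $\lambda=1-15w/K_0$ and

$$
h(y)=\begin{cases}
0,& y<N/2+3w,\\
2^{-\lambda},& N/2+3w\le y<(N+K_0)/2-w,\\
1,& y\ge (N+K_0)/2-w .
\end{cases}
$$

The current state is all ON, and the TPM is

$$
p\big(\text{unit }\sigma(j)\text{ is ON}\mid x\big)=x_j\,h(|x|). \tag{4}
$$

Up to relabeling of states, the systems of [3] have this form, with $\sigma$ the identity and $h$ a single step from $0$ to $1$. The new ingredient is the plateau just above $1/2$. Detaching a few units from a mechanism of order $K\approx K_0$ costs about $1/K$ bits or more per connection. Because of the plateau, breaking the mechanism into many small parts costs slightly less per connection. The MIP therefore cannot leave the mechanism nearly intact, and every unit loses almost a full bit.

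**Theorem 3.** *For sufficiently large $N$, every mechanism of the system in Eq (4) with $\big||M|-K_0\big|<w$ satisfies*

$$
\varphi(m)\ge|M|-16w .
$$

*For $K_0=\lfloor N/2\rfloor$, there is also a deterministic system with this property.*

When $K_0=\lfloor N/2\rfloor$, this range of orders contains almost all mechanisms. Theorems 2 and 3 then match.

**Corollary 1.** *Let $F(N)$ be the supremum of $\sum_M\varphi(m)$ over all systems of $N$ conditionally independent binary units and all states. Then*

$$
\frac N2-O\big(\sqrt{N\log N}\big)\ \le\ \frac{F(N)}{2^N}\ \le\ \frac N2+O\big(N^{9/10}\log^{3/2}N\big).
$$

*The same holds for the supremum over deterministic systems.*

Taking $K_0=K$ also shows that the first bound of Theorem 1 is sharp up to a constant factor for $100w\le K\le cN$, for any fixed $c<1$.

The upper bounds apply to any candidate system, as in [3]. The full theory makes two further demands [1]. The system must be a *complex*, meaning that its system integrated information exceeds that of every overlapping candidate. In addition, only distinctions *congruent* with the system's cause-effect state are counted. These demands do not lower the asymptotic maximum.

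**Theorem 4.** *Let $N$ be sufficiently large, let $K_0=\lfloor N/2\rfloor$, and let $\sigma$ be an $N$-cycle. Then the system in Eq (4), taken as the whole substrate, is a complex in the sense of [1]. Every mechanism with $\big||M|-K_0\big|<w$ specifies a congruent distinction with effect purview $\sigma(M)$.*

Finally, consider Bound III. For each $K$, take the all-ON system in which unit $j$ is next ON exactly when $x_j=1$ and $|x|\ge K$. Let $\varphi_e^*(K)$ be the value of $\varphi_e(m,M)$ in that system when $|M|=K$. Bound III of [3] is $\sum_K\binom NK\varphi_e^*(K)$.

**Proposition 1.** *There is a constant $c>0$ such that $\sum_K\binom NK\varphi_e^*(K)\le(2-c)^N$ for all sufficiently large $N$. Hence $F(N)$ exceeds Bound III by an exponential factor.*

## 4 Discussion and future directions

Since $\sum_M|M|=N2^{N-1}$, Corollary 1 says that the best total is asymptotically the sum of the sizes of the mechanisms. Eq (1) is instead the sum of their numbers of possible connections. The gain comes entirely from the effect side, where each purview unit has a bounded budget that all mechanisms must share.

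Theorem 1 holds at every size, but our other bounds are asymptotic. For example, the construction with $K_0=\lfloor N/2\rfloor$ requires about $10^7$ units or more, since we have not optimized its constants. Proposition 1 therefore does not conflict with the experiments in [3] on small systems. It shows that their trend does not continue.

Several questions remain. The error terms in Corollary 1 do not match. The best average at a single order is not determined here when $K$ is very small or when $N-K=o(N)$. We also do not determine the maximum of $\Phi$, which includes the relations and so depends on how the purviews overlap.

## Supporting information

**S1 Appendix. Proofs.** The appendix follows the references.

## S1 Appendix. Proofs

We use Hoeffding's inequality [8] in the following form. If $Y$ is a sum of at most $k$ independent $[0,1]$-valued variables, then each of the events $Y-\mathbb EY\ge t$ and $Y-\mathbb EY\le-t$ has probability at most $e^{-2t^2/k}$, for $t>0$.

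### A.1 Single mechanism

**Proof of Lemma 1.** Let $f(A)\in[0,1]$ be the probability that unit $i$ does not take the value $b$ when the input state agrees with $s$ exactly on $A$. Let $R$ be a uniformly random subset of $S\setminus B$. Put $\xi_j=1$ if $j\in R$ and $\xi_j=-1$ otherwise, and write $g(\xi)=f(B\cup R)$. For $C\subseteq S\setminus B$,

$$
q(B\cup C)=\mathbb E[g\mid R\supseteq C]=\mathbb E\Big[g\prod_{j\in C}(1+\xi_j)\Big]. \tag{5}
$$

This gives (i). It also gives $a_j=\mathbb E[g\xi_j]$ and $a_{jk}=\mathbb E[g\xi_j\xi_k]$. Part (ii) follows from Bessel's inequality, since $\operatorname{Var}g\le1/4$.

The odd part $g_o(\xi)=(g(\xi)-g(-\xi))/2$ has the same coefficients $a_j$, and $g_o(\xi)^2\le(g(\xi)+g(-\xi))/4$. Hence $\sum a_j^2\le q(B)/2$. Applying this also to $1-g$ proves (iii).

For (iv), let $A=(\sum a_j^2)^{1/2}$, which we may assume is positive, and let $Y=\sum a_j\xi_j/A$. Write $q=q(B)$. Jensen's inequality for the density $g/q$ gives

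$$
e^{tA/q}\le\frac{\mathbb E[ge^{tY}]}{q}\le\frac{e^{t^2/2}}q .
$$

Taking $t=A/q$ yields $A^2\le2q^2\ln(1/q)$. ∎

**Proof of Lemma 2.** For $j\in M$, the partition $\theta_j=\{(\{j\},\varnothing),(M-j,Z)\}$ is valid and cuts $|Z|$ connections. The MIP cuts at most $|M||Z|$ connections, and its normalized loss is no larger. Therefore

$$
\varphi_e(m,Z)\le|M|\,\varphi_e(m,Z,\theta_j)\qquad\text{for every }j\in M. \tag{6}
$$

Put $g_i=1-q_i(M)>0$ and $\pi=\prod_{i\in Z}g_i$. Averaging Eq (6) over $j$ gives $\varphi_e(m,Z)\le\sum c_{ij}$, where

$$
c_{ij}=\pi\left|\log_2\frac{g_i}{1-q_i(M-j)}\right|_+=\pi\,\ell(d_{ij}/g_i).
$$

The first expression is at most $\ell(q_i(M-j))$. Lemma 1(i), applied to the opposite value of unit $i$, gives $d_{ij}/g_i\le1/2$. So the second expression is at most $2\pi d_{ij}/g_i=2\omega_id_{ij}$. This proves Eq (2).

The sum $\sum_i\omega_iq_i(M)$ is the probability, under the effect repertoire, that exactly one unit differs from $z$. It is therefore at most $1$.

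When $d_{ij}>0$, we have $q_i(M-j)=q_i(M)+d_{ij}$, so

$$
d_{ij}=\frac{d_{ij}\,q_i(M)}{q_i(M-j)}+\frac{d_{ij}^2}{q_i(M-j)}
\le\sqrt{q_i(M)}\,\frac{d_{ij}}{\sqrt{q_i(M-j)}}+\frac{d_{ij}^2}{q_i(M-j)} .
$$

Multiply by $2\omega_i$ and sum over $\mathcal P$. Since $\omega_i\le1$ and $\sum_{i,j}\omega_i^2q_i(M)\le|M|$, the Cauchy–Schwarz inequality gives Eq (3). ∎

### A.2 Intra-order constraints

**Proof of Theorem 1.** Define

$$
X(M)=\sum_{i\in S}\sum_{j\in M}\frac{\big(q_{i,0}(M)-q_{i,0}(M-j)\big)^2}{\min\{q_{i,0}(M-j),\,q_{i,1}(M-j)\}} .
$$

Since $q_{i,1}=1-q_{i,0}$, this is at least $X_{Z\times M}$ for every purview and every purview state. Lemma 2 gives

$$
\varphi_e(m)\le2\sqrt{|M|X(M)}+2X(M). \tag{7}
$$

Group the terms of $\sum_{|M|=K}X(M)$ by $i$ and by $B=M-j$. By Lemma 1(iii), each group sums to at most $1/2$. Hence

$$
\sum_{|M|=K}X(M)\le\frac N2\binom N{K-1}=\frac{K\kappa}2\binom NK .
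$$

Averaging Eq (7) and using concavity of the square root gives the bound $K(\sqrt{2\kappa}+\kappa)$. The second inequality follows from $\kappa\ge1$.

Now let $M$ be uniform among all subsets. The same grouping gives $\mathbb EX(M)\le N/2$, and $\mathbb E|M|=N/2$. By Cauchy–Schwarz, the right side of Eq (7) has mean at most $N+N$. ∎

### A.3 Inter-order constraints

We first prove an inequality for graphs. A vertex set is independent if it contains no edge.

**Lemma 4.** *Let $G$ be a finite simple graph without isolated vertices, and let $R$ be a uniformly random vertex subset. Put $p_j=\Pr(R\text{ is independent}\mid j\in R)$. Then*

$$
\sum_{jk\in E(G)}\ell(p_j)\,\ell(p_k)\le1 .
$$

**Proof.** We have $p_j\le2^{-\deg j}$, so $\ell(p_j)\le2^{1-\deg j}$. Let $\nu$ be the size of a maximum matching. If $\nu=0$, the sum is empty. If $\nu=1$, then $G$ is a triangle or a star with $d$ edges. The sum is then at most $3/4$ or $d\,2^{1-d}\le1$, respectively.

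Suppose $\nu\ge2$, and fix a maximum matching. For a matched vertex $j$, let $\alpha_j$ count its matched neighbors other than its partner, and let $\beta_j$ count its unmatched neighbors. Every neighbor of an unmatched vertex is matched. Define

$$
v_j=\begin{cases}(2/3)^{\alpha_j}\,2^{-\beta_j},& j\text{ matched},\\ (2/3)^{\deg j-1},& j\text{ unmatched}.\end{cases}
$$

Given $j\in R$, independence requires that $R$ contain no neighbor of $j$ and no matching edge. Consider a matching edge that does not contain $j$ and has $c=0,1,2$ ends adjacent to $j$. Its ends meet these requirements with probability $3/4$, $1/2$, $1/4$, respectively, which is at most $(3/4)(2/3)^c$. Multiplying over disjoint edges and the remaining neighbors gives, for both kinds of vertex,

$$
p_j\le\tfrac12(3/4)^{\nu-1}v_j,\qquad\text{and hence}\qquad \ell(p_j)\le(3/4)^{\nu-2}\,v_j\,\ell(3/8). \tag{8}
$$

We claim that $\sum_{jk\in E(G)}v_jv_k\le\frac{19}{18}\nu$. An edge outside the matching whose ends are both matched has $v_j,v_k\le2/3$, so $v_jv_k\le(v_j+v_k)/3$. Let $\tau_j\le\beta_j$ be the sum of $v$ over the unmatched neighbors of $j$. It then suffices to show, for each matching edge $jk$, that

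$$
Q:=v_jv_k+v_j(\alpha_j/3+\tau_j)+v_k(\alpha_k/3+\tau_k)\le19/18 .
$$

For integers $a\ge0$, put $\psi_u(a)=(2/3)^a(u+a/3)$. We have $\psi_u(a+1)\le\psi_u(a)$ exactly when $3u+a\ge2$. Consequently

$$
\psi_u\le u\quad(u\ge2/3),\qquad \psi_u\le5/9\quad(0\le u\le1/2),\qquad \psi_0\le8/27 .
$$

Suppose first that $\beta_j,\beta_k>0$. Since the matching cannot be enlarged, $\beta_j=\beta_k=1$ and the unmatched neighbor is common to $j$ and $k$. That neighbor has degree at least $2$, so $\tau_j,\tau_k\le2/3$. Hence

$$
Q\le\tfrac14+\tfrac12\psi_{2/3}(\alpha_j)+\tfrac12\psi_{2/3}(\alpha_k)\le\tfrac{11}{12}.
$$

Otherwise we may assume $\beta_k=0$, and then

$$
Q\le\psi_{v_j}(\alpha_k)+2^{-\beta_j}\psi_{\beta_j}(\alpha_j).
$$

- If $v_j\ge2/3$, then $\beta_j=0$, and $Q\le v_j(1+\alpha_j/3)=\psi_1(\alpha_j)\le1$.
- If $v_j<2/3$, then $v_j\le1/2$ by its definition, so the first term is at most $5/9$. The second is at most $8/27$ when $\beta_j=0$, and at most $\beta_j2^{-\beta_j}\le1/2$ when $\beta_j\ge1$. So $Q\le19/18$.

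This proves the claim. By Eq (8) and $\ell(3/8)=\log_2(8/5)<0.68$,

$$
\sum_{jk\in E(G)}\ell(p_j)\ell(p_k)\le\frac{19}{18}\,\nu\Big(\frac9{16}\Big)^{\nu-2}\ell(3/8)^2\le\frac{19}{9}(0.68)^2<1.\qquad∎
$$

**Proof of Lemma 3.** Take $N$ large enough that $\gamma\le1/10$. Fix the unit $i$. For now, also fix $b$ and write $q=q_{i,b}$.

*Step 1: Sharing the weights.* Put $W(M,j)=\ell(q(M-j)-\gamma)$ if $(M,j)$ is critical, and $W(M,j)=0$ otherwise. For a critical pair, Lemma 1(i) applied to $1-q$ gives $q(M-j)\le(1+\delta)/2$. Hence $0\le W\le1$. For $B\subseteq S$, define

$$
U_b(B)=\mathbf 1[q(B)\le\delta],\qquad L_b(B)=\sum_{j\notin B}W(B+j,j),
$$

$$
T_b(B)=\sum_{\substack{j<k\\ j,k\notin B}}W(B+j+k,j)\,W(B+j+k,k).
$$

Any numbers $y_j\in[0,1]$ satisfy $\sum y_j\le1+\sum_{j<k}y_jy_k$, by Bonferroni's inequality for independent events with these probabilities. Apply this at each $M$ with $q(M)\le\delta$. It gives

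$$
\sum_{M,j}W(M,j)\le\sum_B\big(U_b(B)+T_b(B)\big).
$$

The left side also equals $\sum_BL_b(B)$. Therefore

$$
2\sum_{M,j}W(M,j)\le\sum_B\big(U_b(B)+L_b(B)+T_b(B)\big). \tag{9}
$$

*Step 2: Each set receives at most $1$.* We show that $U_b(B)+L_b(B)+T_b(B)\le1$. We may assume $L_b(B)+T_b(B)>0$. Then $q(B)>\gamma$, or $q(B+j)>\gamma$ for some $j$. In either case $q(B)>\gamma/2>\delta$ by Lemma 1(i), so $U_b(B)=0$.

Let $J=\{j\notin B:q(B+j)\le\delta\}$ and $r=|J|$. Let $G$ be the graph formed by the pairs $jk$ that contribute positively to $T_b(B)$. Its edges satisfy $q(B+j+k)\le\delta$. Its vertices satisfy $q(B+j)>\gamma$, so they lie outside $J$.

Let $R$ and $g$ be as in Eq (5). Let $\mathcal F$ be any family of nonempty sets $C\subseteq S\setminus B$ with $q(B\cup C)\le\delta$, and let $\mathcal E$ be the event that $R$ contains no member of $\mathcal F$. By Eq (5) and a union bound, $\mathbb E[g\,\mathbf 1_{\mathcal E^c}]\le|\mathcal F|\delta/2$. Consequently

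$$
q(B)\le\Pr(\mathcal E)+|\mathcal F|\delta,\qquad q(B+j)\le\Pr(\mathcal E\mid j\in R)+|\mathcal F|\delta. \tag{10}
$$

Note that $(3/4)^n+n\delta\le(n+1)\delta\le\gamma/2$. The first inequality in Eq (10) therefore rules out $n$ elements of $J$, and it rules out $n$ disjoint edges of $G$. The second rules out $n$ edges at one vertex. Thus $r<n$, and $G$ has at most $2n^2$ edges.

Now take $\mathcal F$ to consist of the singletons of $J$ and the edges of $G$, so that $|\mathcal F|\delta\le\gamma$. Let $p$ be the probability that $R$ contains no edge of $G$, and let $p_j$ be as in Lemma 4. Eq (10) gives

$$
q(B)-\gamma\le2^{-r}p,\qquad q(B+j)-\gamma\le2^{-r}p_j\quad\text{for each vertex }j\text{ of }G .
$$

By Lemma 4 and convexity of $\ell$, we get $T_b(B)\le4^{-r}$. If $r\ge1$, we also get $L_b(B)\le r\,\ell(2^{-r}p)\le2r\,2^{-r}p\le p$. There are three cases.

- If $r=0$, then $L_b(B)=0$ and $T_b(B)\le1$.
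- If $r\ge1$ and $G$ has no edges, then $T_b(B)=0$ and $L_b(B)\le1$.
- If $r\ge1$ and $G$ has an edge, then $p\le3/4$, so $L_b(B)+T_b(B)\le3/4+1/4$.

*Step 3: Only one value of $b$ contributes at each set.* If $U_b(B)+L_b(B)+T_b(B)>0$, then $q_{i,b}(B\cup C_b)\le\delta$ for some set $C_b$ of at most two units. Suppose this held for both values of $b$. By Lemma 1(i), both error probabilities at $B\cup C_0\cup C_1$ would be at most $4\delta<1/2$. This is impossible, because they sum to $1$.

Summing Eq (9) over $b$ now shows that the weights $W$ total at most $2^{N-1}$. For a critical pair, $\ell(q(M-j))$ exceeds $W(M,j)$ by at most $4\gamma$, because $\ell'\le4$ on $[0,0.6]$. By Steps 2 and 3, each set $B$ has fewer than $n$ critical pairs $(B+j,j)$, counting both values of $b$. The total correction is therefore at most $4n\gamma\,2^N$. ∎

**Proof of Theorem 2.** For each $M$ with $\varphi_e(m)>0$, apply Lemma 2 to a maximizing purview. Divide the pairs $(i,j)\in Z\times M$ into three classes:

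- (a) $q_i(M)>\delta$;
- (b) $q_i(M)\le\delta$ and $q_i(M-j)\le\gamma$;
- (c) $q_i(M)\le\delta$ and $q_i(M-j)>\gamma$.

We bound the mean of $\sum c_{ij}$ over each class, with $M$ uniform among all subsets.

*Class (a).* Put $\Gamma_i(M)=\sum_{j\in M}\big(q_{i,0}(M)-q_{i,0}(M-j)\big)^2$. Expand $\Gamma_i(M)^2$ and group its terms by $B=M-j$ or $B=M-j-k$. In the notation of Lemma 1,

$$
\sum_M\Gamma_i(M)^2=\sum_B\Big(\sum_ja_j^4+2\sum_{j<k}(a_j+a_{jk})^2(a_k+a_{jk})^2\Big).
$$

Since $a_j+a_k+a_{jk}$ is a difference of two probabilities,

$$
|(a_j+a_{jk})(a_k+a_{jk})|\le|a_ja_k|+|a_{jk}|.
$$

The term for $B$ is thus at most $2(\sum a_j^2)^2+4\sum a_{jk}^2$, which is at most $1$ by Lemma 1(ii). So $\mathbb E\,\Gamma_i^2\le1$.

By Lemma 2, the weights $\omega_i\le1$ of the units with $q_i(M)>\delta$ sum to at most $1/\delta$. Eq (2), Cauchy–Schwarz, and Hölder's inequality give

$$
\sum_{\text{(a)}}c_{ij}\le2\sqrt N\sum_{i\in Z:\,q_i(M)>\delta}\omega_i\,\Gamma_i(M)^{1/2}
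\le2\sqrt N\,\delta^{-3/4}\Big(\sum_{i\in S}\Gamma_i(M)^2\Big)^{1/4}.
$$

By concavity, the mean is at most $2N^{3/4}\delta^{-3/4}=2N^{9/10}$.

*Class (b).* Let $\mathcal P$ be this class. Bound $X_{\mathcal P}$ by including every unit $i\in S$ and every value $b$ with $q_{i,b}(M-j)\le\gamma$. Sum over $M$ and group by $i$ and $B=M-j$. At most one value of $b$ occurs in each group, and by Lemma 1(iv) the group sums to at most $2\gamma\ln(1/\gamma)$. Hence $\mathbb EX_{\mathcal P}\le2N\gamma\ln(1/\gamma)$. By Eq (3), the mean for this class is

$$
O\big(N\sqrt{\gamma\ln(1/\gamma)}\big)=O\big(N^{9/10}\log^{3/2}N\big).
$$

*Class (c).* Here $(M,j)$ is critical for $(i,z_i)$, and $c_{ij}\le\ell(q_i(M-j))$. Summing Lemma 3 over the $N$ units bounds the mean by $N/2+4n\gamma N=N/2+O(N^{4/5}\log^3N)$.

Adding the three estimates proves the theorem. ∎

### A.4 Systems that attain the bound

Put $\eta=N^{-8}$ and $H(k)=\mathbb E\,h\big(k+\operatorname{Bin}(N-k,\tfrac12)\big)$. The argument of $h$ has mean $(N+k)/2$. A deviation of at least $w/2$ in a given direction has probability at most $e^{-w^2/(2N)}\le\eta$. Hence

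$$
\begin{aligned}
H(k)&\le\eta &&(k\le5w), &\qquad H(k)&\ge2^{-\lambda}-\eta &&(k\ge7w),\\
H(k)&\le2^{-\lambda}+\eta &&(k\le K_0-3w), & H(k)&\ge1-\eta &&(k\ge K_0-w).
\end{aligned} \tag{11}
$$

Let $P_j(I)$ be the probability that unit $\sigma(j)$ is next ON when the units in $I$ are ON and all other inputs are uniform. Then

$$
P_j(I)=H(|I|)\quad(j\in I),\qquad P_j(I)=\tfrac12H(|I|+1)\quad(j\notin I). \tag{12}
$$

**Proof of Theorem 3.** Let $V$ be a set of $K$ units with $|K-K_0|<w$. For $j\in V$ and $I\subseteq V$, we use only the following consequences of Eqs (4), (11), and (12).

- (P1) Unit $\sigma(j)$ is next OFF whenever $x_j=0$. In particular, $P_j(I)\le1/2$ if $j\notin I$.
- (P2) $P_j(V)\ge1-2\eta$.
- (P3) $P_j(I)\le2\eta$ if $|I|<4w$.
- (P4) $P_j(I)\le2^{-\lambda}+2\eta$ if $|I|<K_0-3w$.
- (P5) $P_j(I)\ge2^{-\lambda}-2\eta$ if $j\in I$ and $|I|\ge7w$.

Let $|M|=K$. We evaluate the effect purview $\sigma(M)$ and the cause purview $\sigma^{-1}(M)$.

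*Step 1: States and selectivities.* By (P2), the all-ON effect state has probability $\pi\ge1-2N\eta$. By (P1), it has probability zero under every other state of $M$. Its score in the definition of the maximal effect state is therefore $\pi K$. Any other state has score at most $2N\eta K$, because $\pi_e(z;M)\ge2^{-K}\pi_e(z\mid m)$. So the maximal effect state is all ON.

By (P1), the only state of $\sigma^{-1}(M)$ that can produce $m$ is all ON. It is the maximal cause state and has selectivity $1$.

*Step 2: A common form for both sides.* Take $V=M$ on the effect side and $V=\sigma^{-1}(M)$ on the cause side. In both cases the inputs are $V$ and the outputs are $\sigma(V)$. A valid partition assigns to each output $\sigma(j)$ the set $I_j\subseteq V$ of inputs in its part. Any two of these sets are equal or disjoint. We have

$$
\mathcal N(\theta)=\sum_{j\in V}(K-|I_j|),
$$

and the loss is the selectivity times $|\Lambda(\theta)|_+$, where

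$$
\Lambda(\theta)=\sum_{j\in V}\Lambda_j,\qquad\Lambda_j=\log_2\frac{P_j(V)}{P_j(I_j)} .
$$

Put $\varepsilon=10\eta$. By (P2), every $\Lambda_j$ is at least $-\varepsilon$.

*Step 3: A reference partition.* Split $V$ into blocks of sizes between $7w$ and $14w$, and pair each block with its image under $\sigma$. This partition $\theta_0$ is valid on both sides. By (P5), $\Lambda(\theta_0)\le K(\lambda+\varepsilon)$, and $\mathcal N(\theta_0)\ge K(K-14w)$. Since $K\ge0.99K_0$, we have $14w/K\le14.2\,w/K_0$. For large $N$ it follows that

$$
\frac{|\Lambda(\theta_0)|_+}{\mathcal N(\theta_0)}\le\frac1K\cdot\frac{1-15w/K_0+\varepsilon}{1-14.2\,w/K_0}<\frac{1-N\varepsilon}K . \tag{13}
$$

*Step 4: No MIP has a large input set.* Suppose that one of the sets $I_j$ of a partition $\theta$, call it $I$, has at least $K_0-3w$ elements. Put $u=K-|I|<4w$, and let $t$ be the number of indices $j$ with $I_j\ne I$.

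These $t$ indices have $|I_j|\le u$, so $\Lambda_j\ge2$ by (P2) and (P3). At least $u-t$ further indices have $I_j=I$ and $j\notin I$, and for them $\Lambda_j\ge1-\varepsilon$ by (P1) and (P2). Therefore

$$
\Lambda(\theta)\ge t+u-N\varepsilon,\qquad 1\le\mathcal N(\theta)\le K(t+u).
$$

In particular $t+u\ge1$, so $\Lambda(\theta)/\mathcal N(\theta)\ge(1-N\varepsilon)/K$. By Eq (13), $\theta$ is not a MIP.

Every MIP thus has $|I_j|<K_0-3w$ for all $j$. Then (P2) and (P4) give $\Lambda_j\ge\lambda-\varepsilon$ for all $j$. Since $K\le1.01K_0$, both $\varphi_e(m)$ and $\varphi_c(m)$ are at least

$$
(1-2N\eta)K(\lambda-\varepsilon)\ge K-16w .
$$

*Step 5: A deterministic system.* Let $K_0=\lfloor N/2\rfloor$. Replace each probability in Eq (4), independently, by a random value in $\{0,1\}$ with that mean. Property (P1) is preserved.

For $|I|\le2N/3$, the new $P_j(I)$ is an average of at least $2^{N/3}$ independent entries. The probability that any of these averages moves by more than $\eta$ is at most $2N2^N\exp(-2\eta^22^{N/3})$, which is less than $1$ for large $N$. So some deterministic TPM satisfies (P1)–(P5) for all the sets $V$ at once, and Steps 1–4 apply to it. ∎

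**Proof of Corollary 1.** Take $K_0=\lfloor N/2\rfloor$. By Hoeffding's inequality, all but a fraction $\eta$ of the subsets satisfy $\big||M|-K_0\big|<w$ when $N$ is large. By Theorem 3, each of them has $\varphi(m)\ge N/2-17w$, in both the stochastic and the deterministic system. This proves the lower bound. The upper bound is Theorem 2. ∎

**Proof of Theorem 4.** Let $|M|=K$ with $|K-K_0|<w$.

*The effect purview.* Let $Z$ be a purview with maximal effect state $z$. If $z$ has an OFF unit in $\sigma(M)$, its selectivity is at most $\eta$, so $\varphi_e(m,Z)\le N^2\eta$.

Otherwise, consider the partition $\theta_j$ from Eq (6). By Eqs (11) and (12), it changes the log-probability of unit $\sigma(j)$ by one bit, and that of every other purview unit by $O(\eta)$.

- If $\sigma(j)\notin Z$ for some $j\in M$, Eq (6) gives $\varphi_e(m,Z)=O(N^2\eta)$.
- If $Z$ strictly contains $\sigma(M)$, the selectivity is at most $(1+\eta)/2$, and Eq (6) gives $\varphi_e(m,Z)\le K/2+o(1)$.

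All of these values are below $K-16w$. So the maximally irreducible effect is $\sigma(M)$ in the all-ON state.

*The cause state.* Put $V=\sigma^{-1}(M)$. For any purview $Z$,

$$
\pi_e(m\mid z)=\prod_{j\in V}\mathbb E\big[x_j\,h(|x|)\ \big|\ x_Z=z\big].
$$

Each factor is nondecreasing in $z$ and is positive when $z$ is all ON.

Suppose $|Z|>0.7N$. Then $Z\setminus V$ has at least $N/6$ units. If any three of them are turned OFF in the all-ON state, the conditional mean of $|x|$ remains at least $0.85N-3$. By Hoeffding's inequality, each factor retains at least a fraction $1-\eta$ of its maximum. So $\Omega(N^3)$ states have at least half the maximal value of $\pi_e(m\mid z)$. The selectivity is therefore $O(N^{-3})$, and $\varphi_c(m,Z)=O(1/N)$. Such a purview is not maximal.

Suppose $|Z|\le0.7N$. If $z$ has an OFF unit in $V$, the product vanishes. Otherwise each factor is a fixed positive multiple of $\mathbb E\,h(y+\operatorname{Bin}(k,\frac12))$, where $k\ge0.3N-1$ and $y-|z|$ does not depend on $z$. Since $h$ is nondecreasing, two different values of $y$ give the same expectation only if $h$ is constant on an interval of length at least $k$. But every interval in $[0,N]$ on which $h$ is a positive constant has length at most $N/4+w+1$. Hence the all-ON state uniquely maximizes $\pi_e(m\mid z)$, and so it is the maximal cause state.

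The all-ON state of $S$ leads to itself with certainty and has no other predecessor. The system's cause and effect states are thus both all ON, and the distinction is congruent.

*Exclusion.* We recall the definition of system integrated information $\varphi_s$ from [1]. A system partition divides a candidate into at least two parts. It labels each part as having its inputs from the other parts, its outputs to them, or both replaced by uniform noise. The loss on each side is the selectivity times the positive part of the log-ratio of intact to partitioned probability, at the candidate's maximal state. The value $\varphi_s$ is the smaller of the two losses, at a partition that minimizes this quantity per connection cut. On the effect side, units outside the candidate are held in their current state.

In any partition of $S$, some part loses all of its inputs from the other parts. This is clear if some part is labeled as having its inputs cut, and otherwise all parts have their outputs cut. Since $\sigma$ is an $N$-cycle, some connection $j\to\sigma(j)$ is cut. The probability of the transition from all ON to all ON then falls from $1$ to at most $1/2$. Both selectivities equal $1$, so $\varphi_s(S)\ge1$.

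Now let $S'$ be a nonempty proper subset, and choose $j\in S'$ with $\sigma(j)\notin S'$. When all other units are ON, every unit of $S'$ is next ON whatever the value of $x_j$, because $h(N-1)=h(N)=1$. If $S'=\{j\}$, it has no effect on itself. Otherwise, cut the outputs of $\{j\}$ and the inputs of $S'-j$. This severs only connections leaving $j$, and its effect loss is zero. In both cases $\varphi_s(S')=0$, so $S$ is a complex. ∎

**Proof of Proposition 1.** Let $2\le K\le0.6N$. Split $M$ into two parts as evenly as possible, and pair each part with itself as a purview. In a part of size $k\ge(K-1)/2$, each unit is next ON with probability $\Pr\big(k+\operatorname{Bin}(N-k,\frac12)\ge K\big)$. Here

$$
\frac{N+k}2-K\ge\frac N{20}-\frac14 .
$$

By Hoeffding's inequality, this probability is $1-e^{-\Omega(N)}$, uniformly in $K$. The loss of this partition is therefore $e^{-\Omega(N)}$. The loss at the MIP is at most $N^2$ times as large, so $\varphi_e^*(K)\le e^{-\Omega(N)}$.

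The mechanisms of order greater than $0.6N$ form a fraction at most $e^{-N/50}$ of all subsets, and each contributes at most $N^2$. Those of order $1$ contribute at most $N$ in total. The whole sum is thus at most $2^Ne^{-\Omega(N)}$. Comparison with Corollary 1 completes the proof. ∎
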